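\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}

\title{\LARGE\bf Tight Degree Bounds for SOS Stability Analysis of Coupled Reaction-Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the polynomial degree required by Peet's Sum-of-Squares (SOS) stability test, with monomial bases and both standard weights. The systems considered are parabolic reaction-diffusion systems on an interval, with constant coefficients and Dirichlet conditions. We show that the test treats each eigenvalue of the Laplacian as a band, and that at degree $d$ the bands merge above wavenumber $2d+4$. For a fixed number of equations, this gives the minimal degree for every stable system, up to constants. A family of two coupled equations with a uniform spectral gap requires degree exponential in the number of digits of its coefficients, although it has Lyapunov functions of the prescribed form and of bounded degree. For $n$ uniformly strongly parabolic equations with bounded coefficient matrices and a uniform spectral gap, the worst-case degree is of order exactly $n/\log n$. The lower bounds also apply to later versions of the test which use the same cone of positive operators.
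\end{abstract}

\section{Introduction}

Stability of a linear Partial Differential Equation (PDE) can often be proved without discretization, by solving a Linear Matrix Inequality (LMI) for a quadratic Lyapunov function. See, e.g.,~\cite{valmorbida}. In~\cite{peet2018}, Peet wrote the Lyapunov conditions for coupled PDEs in terms of the unconstrained state $x_{ss}$, and enforced them with sums of squares of integral operators of polynomial degree $d$. Degree $d=1$ reproduced known stability limits to as many as five figures, and systems of 20 equations could be analyzed. The approach has grown into the Partial Integral Equation (PIE) framework, which now treats 40 equations~\cite{peet2021}, several spatial variables~\cite{jagt} and weaker notions of stability~\cite{peet2026}.

The cost of these tests is governed by $d$, and the degree needed is observed to depend on the problem~\cite{jagt}. Convergence has been proved for a related hierarchy for variational problems~\cite{chernyavsky}, and sufficient orders have been estimated for Legendre-based LMIs for delay systems~\cite{bajodek}. We know of no published lower bound on the degree in the test of~\cite{peet2018}. The goal of this paper is to find that degree, and hence the limits of the reported accuracy and scalability.

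Specifically, we consider systems of the form
\begin{equation}\label{eq:pde}
x_t=A_0x+A_2x_{ss},\qquad x(0,t)=x(\pi,t)=0,
\end{equation}
where $A_0,A_2\in\R^{n\times n}$ and $-A_2$ is Hurwitz. Such a system is exponentially stable if and only if
\[
A(\xi):=A_0-\xi^2A_2
\]
is Hurwitz at the wavenumbers $\xi=1,2,\dots$. For each integer $\nu\ge1$, we thicken this set of wavenumbers to
\[
S_\nu:=[\nu,\infty)\cup\bigcup_{k=1}^{\nu}\Big\{\xi:\ |\xi-k|\le\Big(\frac{k}{2\nu}\Big)^{\nu}\Big\}.
\]
These sets decrease to the positive integers. Let $\nu_*$ be the least $\nu$ for which $A(\xi)$ is Hurwitz on all of $S_\nu$, and let $d_{\min}$ be the least degree at which the test (stated in Section~\ref{sec:lyap}) is feasible.

The main result of this paper is that every stable system~\eqref{eq:pde} satisfies
\begin{equation}\label{eq:main}
\frac{\nu_*-42}{24}\ \le\ d_{\min}\ \le\ Cn^4\nu_*,
\end{equation}
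where $C$ is an absolute constant. Thus the degree is determined by instabilities at wavenumbers which the boundary conditions exclude. For instance, the Dirichlet problem for
\begin{equation}\label{eq:turing}
x_t=R\bmat{3&-4\\4&-4}x+\bmat{1&0\\0&4}x_{ss}
\end{equation}
is stable for every positive integer $R$ which is not a square, and then
\[
\tfrac12\sqrt R-2<d_{\min}\le C\sqrt R .
\]
The LMI is therefore exponentially large in the number of digits of $R$. Yet each of these systems has a Lyapunov function of the form used in~\cite{peet2018} of degree at most $18$. The difficulty lies in certifying positivity.

We also determine how the degree scales with $n$. Under bounds on the coefficients, the strong parabolicity and the spectral gap which are uniform in $n$, the worst-case degree is of order $n/\log n$. In particular, no fixed degree suffices for this class.

The lower bound adapts an idea from Grigoriev's bound for the knapsack problem~\cite{grigoriev}: a formula valid at integers is continued to non-integers, where it remains nonnegative on squares of low degree. For knapsack problems, the dependence of the degree on the distance to an integer is studied in~\cite{kurpisz}. Here the squares belong to a noncommutative algebra of integral operators, and we prove nonnegativity by following a monotone function along helices on a cylinder. The upper bounds split the state into a polynomial part and a tail, as in~\cite{fantuzzi}, and show that the estimates of the tail are themselves sums of squares.

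\section{Notation}

We write $\N=\{1,2,\dots\}$ and $L_2^n=L_2([0,\pi];\R^n)$. Scalar operators act componentwise, and a self-adjoint operator is identified with its quadratic form. The orthogonal projection onto polynomials of degree less than $N$ is $\Pi_N$, and $\mcl E_N=I-\Pi_N$. We set $(\mcl Jw)(s)=\int_0^sw(\theta)d\theta$ and $e_k(s)=\sqrt{2/\pi}\sin ks$. The letter $C$ denotes absolute constants, which may change from line to line.

\section{Preliminaries}

A Partial Integral (PI) operator has the form
\begin{align*}
(\mcl Qw)(s)=M(s)w(s)&+\int_0^sN_1(s,\theta)w(\theta)d\theta\\
&+\int_s^\pi N_2(s,\theta)w(\theta)d\theta .
\end{align*}
It has degree at most $d$ if $M,N_1,N_2$ are real matrix polynomials of total degree at most $d$. A product of PI operators of degrees $d$ and $d'$ is a PI operator of degree at most $d+d'+1$, by the composition formula in~\cite[Lemma 4]{peet2021}. The operator $\mcl J$ has degree $0$, and $\Pi_N$ has degree at most $2N-2$.

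Let $\Sigma_d$ be the convex cone of forms
\begin{equation}\label{eq:sos}
W(w)=\int_0^\pi\Big(|\mcl Q_0w|^2+s(\pi-s)|\mcl Q_1w|^2\Big)ds,
\end{equation}
where $\mcl Q_0,\mcl Q_1$ have degree at most $d$ and any number of rows. If $W\in\Sigma_d$ and $\mcl Q$ has degree $d'$, then $W(\mcl Q\,\cdot)\in\Sigma_{d+d'+1}$.

The cone $\Sigma_d$ is the sum of the two cones which~\cite{peet2018} parameterizes by positive matrices, with weights $g=1$ and $g=s(\pi-s)$. Our lower bounds therefore hold for either weight alone, while our upper bounds use both. Counting the degree in each variable separately changes $d$ by at most a factor of two.

Define
\[
\mcl D=-\mcl E_1\mcl J,\qquad \mcl T=\mcl D^*\mcl D,\qquad \mcl T'=\mcl D\mcl D^* .
\]
Then $\mcl D^*=\mcl J\mcl E_1$, and $\mcl D$ and $\mcl T$ have degrees at most $1$ and $2$. Let $D_A$ be the set of $x\in W^{2,2}$ with $x(0)=x(\pi)=0$. For $x\in D_A$ and $w=-x_{ss}$, we have
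\[
x_s=\mcl Dw,\qquad x=\mcl D^*x_s=\mcl Tw .
\]
These are the identities of~\cite{peet2018} for Dirichlet conditions. Furthermore, $\mcl T\sin ks=k^{-2}\sin ks$, $\mcl T'\cos ks=k^{-2}\cos ks$ and $\mcl T'1=0$. Both $\mcl T$ and $\mcl T'$ raise the degree of a polynomial by at most two.

Finally, Taylor's theorem at $s=\pi/2$ gives
\begin{equation}\label{eq:taylor}
\norm{\mcl E_Ne_k}\le\sqrt2\,\frac{(k\pi/2)^N}{N!}\le\sqrt2\Big(\frac{5k}{N}\Big)^N ,
\end{equation}
and the same bound holds for the normalized cosines.

\section{Lyapunov Stability}\label{sec:lyap}

Let $\mcl A=A_0+A_2\partial_s^2$, with domain $D_A$. Following~\cite{peet2018}, we say that the \emph{test is feasible at degree $d$} if there exist $\epsilon>0$ and $W_0,W_1\in\Sigma_d$ such that $\mcl P=\epsilon I+W_0$ satisfies
\begin{equation}\label{eq:test}
-2\ip{\mcl Px}{\mcl Ax}-2\epsilon\norm x^2=W_1(x_{ss})
\end{equation}
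for all $x\in D_A$. In this case $V(x)=\ip{x}{\mcl Px}$ proves exponential stability in $L_2^n$.

First, we show that the Lyapunov function itself never needs a large degree. The adjugate construction used here is familiar from parameter-dependent ODEs~\cite{zhang}. On symmetric matrices, define
\[
\mcl L_\tau(X)=-(\tau A_0-A_2)^TX-X(\tau A_0-A_2),
\]
and let
\begin{equation}\label{eq:Y}
\delta(\tau)=\det\mcl L_\tau,\qquad Y(\tau)=\delta(\tau)\,(\operatorname{adj}\mcl L_\tau)(I).
\end{equation}
Then $Y$ is a matrix polynomial of degree less than $n(n+1)$, and $\mcl L_\tau(Y(\tau))=\delta(\tau)^2I$. Wherever $\tau A_0-A_2$ is Hurwitz, we have $\delta(\tau)\ne0$ and $Y(\tau)>0$.

\begin{lem}\label{lem:lyap}
Suppose $-A_2$ and all $A(k)$, $k\in\N$, are Hurwitz. Then there is a coercive self-adjoint PI operator $\mcl P$ of degree at most $3n(n+1)$ and a $\gamma>0$ such that $2\ip{\mcl Px}{\mcl Ax}\le-\gamma\norm x^2$ on $D_A$.
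\end{lem}
\begin{proof}
Take $\mcl P=Y(\mcl T)$. Both $Y$ and $\delta^2$ are uniformly positive on the compact set $\{0\}\cup\{k^{-2}:k\in\N\}$. Hence $\mcl P$ is coercive, and for $x=\sum u_ke_k$,
\[
2\ip{\mcl Px}{\mcl Ax}=-\sum_kk^2\delta(k^{-2})^2|u_k|^2\le-\gamma\norm x^2 .
\]
\end{proof}

Note that $\nu_*$ is finite for such a system, since $A(\xi)$ is Hurwitz for all large $\xi$ and in a neighborhood of each positive integer.

\section{An Identity for Sinusoidal States}\label{sec:identity}

In this section, we evaluate a form $W\in\Sigma_d$ on a sinusoid of wavenumber $\xi$. The result depends on $\xi$ through powers of $1/\xi$ and through the phase $\pi\xi$ at the right endpoint. We show that this phase can be altered without losing nonnegativity.

Fix a representation~\eqref{eq:sos}, vectors $u,v\in\R^n$, and numbers $\xi>0$ and $\phi\in\R$. Let $\mcl Q$ be one of $\mcl Q_0,\mcl Q_1$. For $j=1,2$, define the finite sum
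\[
\tilde N_j=\sum_{l\ge0}(-1)^l(i\xi)^{-l-1}\partial_\theta^lN_j ,
\]
so that $\partial_\theta(\tilde N_je^{i\xi\theta})=N_je^{i\xi\theta}$. Set
\begin{align*}
q(s,\psi)=\operatorname{Re}\Big[\Big(&e^{i\psi}\big(M(s)+\tilde N_1(s,s)-\tilde N_2(s,s)\big)\\
&-\tilde N_1(s,0)+e^{i\phi}\tilde N_2(s,\pi)\Big)(v-iu)\Big].
\end{align*}
With $q_0,q_1$ obtained in this way from $\mcl Q_0,\mcl Q_1$, let
\[
h(s,\psi)=|q_0|^2+s(\pi-s)|q_1|^2=\sum_{j=-2}^2h_j(s)e^{ij\psi}.
\]
The $h_j$ are polynomials of degree at most $2d+2$. Define
\[
G_0=\mcl Jh_0,\qquad G_j=\sum_{l\ge0}(-1)^l(ij\xi)^{-l-1}h_j^{(l)}\quad(j\ne0),
\]
and $G(s,\psi)=\sum_jG_j(s)e^{ij\psi}$. The function $G$ is real, is $2\pi$-periodic in $\psi$, has degree at most $2d+3$ in $s$, and satisfies
\begin{equation}\label{eq:mono}
(\partial_s+\xi\partial_\psi)G=h\ge0\qquad\text{on }[0,\pi]\times\R .
\end{equation}
Thus $G$ is nondecreasing along every line of slope $\xi$. Finally, define
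\[
\widehat W(\xi,\phi):=G(\pi,\phi)-G(0,0).
\]

\begin{lem}\label{lem:id}
$\widehat W(\xi,\phi)$ is a quadratic form in $(u,v)$, a polynomial in $1/\xi$, and $2\pi$-periodic in $\phi$. Moreover,
\[
W(u\sin\xi s+v\cos\xi s)=\widehat W(\xi,\pi\xi).
\]
\end{lem}
\begin{proof}
The first statement follows from the formulae. If $\phi=\pi\xi$, then $\mcl Q$ maps $u\sin\xi s+v\cos\xi s$ to $q(s,\xi s)$. The left side is therefore $\int_0^\pi h(s,\xi s)ds$, which equals $G(\pi,\pi\xi)-G(0,0)$ by~\eqref{eq:mono}.
\end{proof}

At high wavenumbers, the phase may be chosen freely.

\begin{lem}\label{lem:high}
If $\xi\ge2d+4$, then $\widehat W(\xi,\phi)\ge0$ for every $\phi$.
\end{lem}
\begin{proof}
Suppose instead that $G(\pi,\phi)<c<G(0,0)$. The points $s_j=2\pi j/\xi$, for $0\le j\le d+2$, lie in $[0,\pi]$. Applying~\eqref{eq:mono} along the line through $(0,0)$,
\[
G(s_j,0)=G(s_j,\xi s_j)\ge G(0,0)>c .
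\]
Each of the $d+2$ intervals $[s_j,s_{j+1}]$ contains a point $s'$ at which $\phi+\xi(s'-\pi)$ is a multiple of $2\pi$. Applying~\eqref{eq:mono} along the line through $(\pi,\phi)$,
\[
G(s',0)\le G(\pi,\phi)<c .
\]
Hence the nonzero polynomial $G(s,0)-c$ has at least $2d+4$ zeros. This exceeds its degree.
\end{proof}

At low wavenumbers, the phase may still be changed slightly. The proof is a coefficient estimate of Tur\'an type for exponential polynomials.

\begin{lem}\label{lem:low}
Let $m=4d+7$. If $0<\xi\le m$ and
\[
|\phi-\pi\xi|\le\pi\Big(\frac{\xi}{6m}\Big)^{4m},
\]
then $\widehat W(\xi,\phi)\ge0$.
\end{lem}
\begin{proof}
Let $F(s)=G(s,\xi s)-G(0,0)$. By~\eqref{eq:mono}, $0\le F\le F(\pi)$ on $[0,\pi]$. Put $\eta=\pi/(4m)$ and $z_j=e^{-ij\xi\eta}$. Then
\[
F(\pi-l\eta)=\sum_{j=-2}^2F_j(l)z_j^l,\qquad l=0,\dots,4m,
\]
where the $F_j$ are polynomials of degree at most $2d+3$, and $|F_j(0)|=|G_j(\pi)|$ for $j\ne0$.

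Since $4\xi\eta\le\pi$, the five points $z_j$ are at least $2\xi\eta/\pi=\xi/(2m)$ apart. Let $\ell_j$ be the quartic equal to $1$ at $z_j$ and to $0$ at the other four points. If $\norm\cdot_1$ denotes the sum of the absolute values of the coefficients, then $\norm{\ell_j}_1\le(4m/\xi)^4$. Define
\[
\rho_j(z)=\sum_{a=2d+4}^m\binom ma\ell_j^a(1-\ell_j)^{m-a}=\sum_{l=0}^{4m}\rho_{jl}z^l .
\]
Then $1-\rho_j$ vanishes to order at least $2d+4$ at $z_j$, and $\rho_j$ vanishes to at least this order at the other four points. Also,
\[
\norm{\rho_j}_1\le(1+2\norm{\ell_j}_1)^m\le3^m(4m/\xi)^{4m}.
\]
For any polynomial $f$ we have $\sum_l\rho_{jl}f(l)z^l=f(z\partial_z)\rho_j(z)$. Hence $\sum_l\rho_{jl}F(\pi-l\eta)=F_j(0)$, and so
\[
|G_j(\pi)|\le3^m(4m/\xi)^{4m}F(\pi)\qquad(j\ne0).
\]
It follows that
\begin{align*}
\widehat W(\xi,\phi)&=F(\pi)+G(\pi,\phi)-G(\pi,\pi\xi)\\
&\ge F(\pi)-|\phi-\pi\xi|\sum_j|j|\,|G_j(\pi)|\\
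&\ge F(\pi)\big(1-6\pi(16/27)^m\big).
\end{align*}
This is nonnegative because $m\ge7$.
\end{proof}

\section{A Lower Bound on the Degree}\label{sec:lower}

We can now show that a solution of the LMI proves stability at wavenumbers which do not occur in the PDE.

\begin{theorem}\label{thm:lower}
Suppose the test for~\eqref{eq:pde} is feasible at degree $d$. Then $A(\xi)$ is Hurwitz for every real $\xi\ge2d+4$ and for every $\xi\in S_{24d+42}$. In particular, $\nu_*\le24d+42$.
\end{theorem}
\begin{proof}
Let $\xi_0$ be such a wavenumber and let $m=4d+7$, so that $24d+42=6m$. If $\xi_0\ge2d+4$, set $k=1$. Otherwise there is an integer $1\le k\le6m$ with $|\xi_0-k|\le(k/12m)^{6m}\le\frac12$. Then $k/2\le\xi_0\le m$, and therefore
\[
|\xi_0-k|\le(\xi_0/6m)^{6m}\le(\xi_0/6m)^{4m}.
\]

Apply Section~\ref{sec:identity} to $W_0$ and $W_1$, with $v=0$ and $\phi=\pi k$. Let $H_0(\xi)$ and $H_1(\xi)$ be the symmetric matrices of the resulting forms in $u$. By Lemma~\ref{lem:high} or Lemma~\ref{lem:low}, both are positive semidefinite at $\xi_0$. Set
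\[
P(\xi)=H_0(\xi)+\tfrac{\pi\epsilon}{2}I .
\]
Let $j\in\N$ have the same parity as $k$. By Lemma~\ref{lem:id} and polarization,
\[
\ip{\mcl P(u\sin js)}{u'\sin js}=u^TP(j)u'
\]
for all $u,u'\in\R^n$. Since $\mcl A(u\sin js)=A(j)u\sin js$, substituting $x=u\sin js$ in~\eqref{eq:test} shows that
\[
A(\xi)^TP(\xi)+P(\xi)A(\xi)=-\pi\epsilon I-\xi^4H_1(\xi)
\]
at $\xi=j$. Both sides are rational in $\xi$ and they agree at infinitely many points. Hence they agree at $\xi_0$. There $P(\xi_0)>0$ and the right side is negative definite, so $A(\xi_0)$ is Hurwitz.
\end{proof}

\noindent\textbf{Later versions of the test:} Let $V$ be any quadratic form on $D_A$, and suppose that
\[
V(x)-\epsilon\norm x^2=W_0(x_{ss}),\quad -\dot V(x)-\alpha V(x)=W_1(x_{ss})
\]
with $\epsilon,\alpha>0$ and $W_0,W_1\in\Sigma_d$. This includes the exponential ``PIE to PDE'' conditions of~\cite[Lemma 8]{peet2026} when they are enforced using $\Sigma_d$. The same proof, with $P=\xi^4H_0+\frac{\pi\epsilon}2I$, gives $A^TP+PA=-\alpha P-\xi^4H_1$. Thus the conclusion of Theorem~\ref{thm:lower} is unchanged.

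\section{Positivity of Operators}\label{sec:pos}

For the converse, we show that a polynomial in $\mcl T$ which is positive on the thickened spectrum is a sum of squares of controlled degree. We begin with the polynomial part of the state.

\begin{lem}\label{lem:finite}
Let $\mcl X=M+\mcl F\ge0$ on $L_2^n$, where $M$ is a constant symmetric matrix and $\mcl F$ is self-adjoint with range in the polynomials of degree less than $N$. Then $\mcl X\in\Sigma_{2N}$.
\end{lem}
\begin{proof}
Since $\mcl F=\Pi_N\mcl F\Pi_N$, we have $\mcl X=M\mcl E_N+\Pi_N\mcl X\Pi_N$ and $M\ge0$. Hence
\[
\mcl X^{1/2}=M^{1/2}\mcl E_N+(\Pi_N\mcl X\Pi_N)^{1/2}
\]
is a PI operator of degree at most $2N-2$.
\end{proof}

Next, we give an SOS proof of a Poincar\'e inequality for the tail.

\begin{lem}\label{lem:tail}
For $1\le j\le N$, the form
\[
(9/N)^{2j}\norm{\mcl E_Nw}^2-\norm{\mcl J^j\mcl E_Nw}^2
\]
belongs to $\Sigma_{3N}$. If $j<N$ and $\mcl H\in\{\mcl T,\mcl T'\}$, then
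\begin{equation}\label{eq:powers}
\ip{\mcl E_Nw}{\mcl H^j\mcl E_Nw}=\norm{\mcl J^j\mcl E_Nw}^2 .
\end{equation}
\end{lem}
\begin{proof}
Let $v_l=\mcl J^l\mcl E_Nw$. Since $v_0$ is orthogonal to polynomials of degree less than $N$, we have $v_l(0)=v_l(\pi)=0$ for $1\le l\le N$. In particular, $v_0,\dots,v_{N-1}$ have mean zero. Thus $\mcl Dv_l=-v_{l+1}$ and $\mcl D^*v_l=v_{l+1}$ for $l\le N-2$, which gives~\eqref{eq:powers}.

Put $\mu=(N/9)^2$ and $b_l=\mu^l\norm{v_l}^2$. For $0<l<N$, integration by parts gives $\ip{v_{l-1}}{v_{l+1}}=-\norm{v_l}^2$, and hence
\[
b_{l-1}-2b_l+b_{l+1}=\mu^{l-1}\norm{v_{l-1}+\mu v_{l+1}}^2 .
\]
Any sequence satisfies
\begin{align*}
&b_0-b_j=\frac jN(b_0-b_N)\\
&\quad+\sum_{l=1}^{N-1}\Big(\min(l,j)-\frac{lj}N\Big)(b_{l-1}-2b_l+b_{l+1}),
\end{align*}
and these coefficients are nonnegative. It therefore suffices to show that $b_0-b_N\in\Sigma_{3N}$.

Write $r=\pi-s$. If $v(0)=0$, then integration by parts gives the Hardy identity
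\begin{align*}
&\norm{r^{l+1}v_s}^2-(l+\tfrac12)^2\norm{r^lv}^2\\
&\qquad\qquad=\norm{r^{l+1}v_s-(l+\tfrac12)r^lv}^2 .
\end{align*}
Apply this to $v=v_{N-l}$ for $l=0,\dots,N-1$. A positive combination of these identities shows that
\[
\norm{r^Nv_0}^2-c_N^2\norm{v_N}^2\in\Sigma_{3N},\qquad c_N=\prod_{l=0}^{N-1}(l+\tfrac12).
\]
Moreover, $\pi^{2N}\norm{v_0}^2-\norm{r^Nv_0}^2\in\Sigma_{3N}$, because
\[
\pi^{2N}-r^{2N}=\big(s^2+2s(\pi-s)\big)\sum_{l=0}^{N-1}\pi^{2(N-1-l)}r^{2l}.
\]
By concavity, $\log c_N\ge\int_0^N\log t\,dt$. Hence $c_N/\pi^N\ge(N/e\pi)^N\ge(N/9)^N$, and adding the two forms gives $b_0-b_N\in\Sigma_{3N}$.
\end{proof}

We now combine the two parts. Define the compact set
\[
\Lambda_\nu=\{0\}\cup\{\xi^{-2}:\xi\in S_\nu\}.
\]

\begin{theorem}\label{thm:pos}
Let $f$ be a real polynomial of degree at most $m$, where $m\ge1$. If $f>0$ on $\Lambda_\nu$, then $f(\mcl T)$ and $\mcl Tf(\mcl T)$ belong to $\Sigma_{Cm\nu}$.
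\end{theorem}
\begin{proof}
Suppose first that
\begin{equation}\label{eq:realroots}
f(\tau)=\prod_l(1-\xi_l^2\tau)=1+\sum_{j\ge1}f_j\tau^j,\qquad\xi_l>0 .
\end{equation}
Then $\xi_l\notin S_\nu$, and in particular $\xi_l<\nu$. Let $K=2m\nu$, $N=20K$, $\mcl E=\mcl E_N$ and $\mcl H\in\{\mcl T,\mcl T'\}$. We claim that
\begin{equation}\label{eq:dom}
f(\mcl H)\ge\tfrac14\mcl E .
\end{equation}

For $k>K$, we have $f(k^{-2})\ge1-m\nu^2/k^2\ge\frac34$. For $k\le K$, we use $|1-\xi_l^2/k^2|\ge|k-\xi_l|/k$. If $k\le\nu$, this is at least $(k/2\nu)^\nu/k\ge(k/4\nu)^\nu$. If $\nu<k\le K$, it is at least $1/(\nu+1)\ge2^{-\nu}$. Since $f(k^{-2})>0$, in both cases
\[
f(k^{-2})\ge(k/2K)^{m\nu}.
\]
Let $\tilde e_k$ be the normalized sine or cosine eigenfunction of $\mcl H$ with eigenvalue $k^{-2}$. By~\eqref{eq:taylor}, $\norm{\mcl E\tilde e_k}^2\le2\cdot4^{-N}(k/2K)^{2N}$, so
\[
\sum_{k=1}^K\frac{\norm{\mcl E\tilde e_k}^2}{f(k^{-2})}\le2K4^{-N}\le1 .
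\]
Write $w=w'+w''$, where $w'$ is the projection of $w$ onto the span of $\tilde e_1,\dots,\tilde e_K$. The Cauchy-Schwarz inequality gives $\norm{\mcl Ew'}^2\le\ip{w'}{f(\mcl H)w'}$. Also $\norm{w''}^2\le\frac43\ip{w''}{f(\mcl H)w''}$. Now~\eqref{eq:dom} follows from $\norm{\mcl Ew}^2\le2\norm{\mcl Ew'}^2+2\norm{w''}^2$.

Next, let $\mcl U=\mcl Ef(\mcl H)\mcl E-\frac78\mcl E$. By~\eqref{eq:powers},
\[
\ip{w}{\mcl Uw}=\tfrac18\norm{\mcl Ew}^2+\sum_{j\ge1}f_j\norm{\mcl J^j\mcl Ew}^2 ,
\]
where
\[
\sum_{j\ge1}|f_j|(9/N)^{2j}\le\Big(1+\frac{81\nu^2}{N^2}\Big)^m-1<\frac18 .
\]
Lemma~\ref{lem:tail} therefore gives $\mcl U\in\Sigma_{3N}$ and $\mcl U\le\frac14\mcl E$. By~\eqref{eq:dom}, $f(\mcl H)-\mcl U\ge0$. This operator is $\frac78I$ plus a self-adjoint operator with range in the polynomials of degree less than $N+2m$. By Lemma~\ref{lem:finite}, it lies in $\Sigma_{2N+4m}\subset\Sigma_{3N}$.

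Thus $f(\mcl T),f(\mcl T')\in\Sigma_{3N}$, and
\[
\mcl Tf(\mcl T)=\mcl D^*f(\mcl T')\mcl D\in\Sigma_{3N+2}.
\]

In general, write $f=f_+\tilde f$, where $\tilde f$ has the form~\eqref{eq:realroots} and $f_+>0$ on $[0,\infty)$. Then $\tilde f>0$ on $\Lambda_\nu$. By the classical description of polynomials nonnegative on a half-line, $f_+=\sigma_0+\tau\sigma_1$ with $\sigma_0,\sigma_1$ sums of squares of degree at most $m$. Hence $f(\mcl T)$ and $\mcl Tf(\mcl T)$ are sums of terms
\[
p(\mcl T)\tilde f(\mcl T)p(\mcl T)\quad\text{and}\quad p(\mcl T)\,\mcl T\tilde f(\mcl T)\,p(\mcl T)
\]
with $\deg p\le m+1$. Each of these lies in $\Sigma_{Cm\nu}$.
\end{proof}

\section{An Upper Bound on the Degree}

The following theorem completes the proof of~\eqref{eq:main}.

\begin{theorem}\label{thm:upper}
Suppose $-A_2$ is Hurwitz and $A(\xi)$ is Hurwitz for all $\xi\in S_\nu$. Then the test for~\eqref{eq:pde} is feasible at a degree $d\le Cn^4\nu$.
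\end{theorem}
\begin{proof}
The matrix $\tau A_0-A_2$ is Hurwitz on $\Lambda_\nu$. Hence the polynomials in~\eqref{eq:Y} satisfy $Y>0$ and $\delta\ne0$ there. Let $\Delta_j$ be the leading principal minors of $Y$, with $\Delta_0=1$, and let $\Delta=\Delta_1\cdots\Delta_n$. Jacobi's formula for the $LDL^T$ factorization gives
\[
\Delta Y=\sum_{j=1}^n\frac{\Delta}{\Delta_{j-1}\Delta_j}\,y_jy_j^T ,
\]
where the nonzero entries of the vector $y_j$ are $j\times j$ minors of $Y$. The scalar coefficients are polynomials of degree at most $Cn^4$ which are positive on $\Lambda_\nu$. By Theorem~\ref{thm:pos},
\[
W_0:=(\Delta Y)(\mcl T)\in\Sigma_{Cn^4\nu}.
\]

Let $\mcl P=\epsilon I+W_0$. Expanding $x$ in sines, the left side of~\eqref{eq:test} is $\ip{x_{ss}}{\mcl T\Omega(\mcl T)x_{ss}}$, where
\[
\Omega(\tau)=\Delta\delta^2I+\epsilon(A_2+A_2^T)-\epsilon\tau(A_0+A_0^T+2I).
\]
Choose $c$ so that $\Omega_0=cI+A_2+A_2^T$ and $\Omega_1=cI-A_0-A_0^T-2I$ are positive semidefinite. Then
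\[
\Omega=fI+\epsilon\Omega_0+\epsilon\tau\Omega_1,\qquad f=\Delta\delta^2-c\epsilon(1+\tau).
\]
For small $\epsilon>0$, we have $f>0$ on the compact set $\Lambda_\nu$, so $\mcl Tf(\mcl T)\in\Sigma_{Cn^4\nu}$. The remaining terms of $\mcl T\Omega(\mcl T)$ are $\epsilon\mcl D^*\Omega_0\mcl D$ and $\epsilon\mcl T\Omega_1\mcl T$, which lie in $\Sigma_2$.
\end{proof}

\section{Scalability in the Number of Equations}

We now keep the coefficients bounded and let $n$ grow. Fix $b\ge5$. Let $\mcl C_n$ be the class of systems~\eqref{eq:pde} of $n$ equations for which
\[
A_2+A_2^T\ge2I,\qquad\norm{A_0}\le b,\qquad\norm{A_2}\le b,
\]
and all eigenvalues of all $A(k)$, $k\in\N$, have real part at most $-1$. Constants denoted $C_b$ depend only on $b$.

\begin{theorem}\label{thm:n}
There is a $c>0$ such that, for all sufficiently large $n$,
\[
c\,\frac{n}{\log n}\ \le\ \max_{\mcl C_n}d_{\min}\ \le\ C_b\frac n{\log n}.
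\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $L$ be the lower shift matrix, and let $Z$ have a single nonzero entry, $Z_{1n}=1$. Take
\[
A_2=2I+Z+Z^T,\qquad A_0=A_2-I+3L .
\]
Then $I\le A_2\le3I$, $\norm{A_0}\le5$, and
\[
A(\xi)=-I+3L+(1-\xi^2)A_2 .
\]
The only eigenvalue of $A(1)$ is $-1$. For $k\ge2$, the symmetric part of $A(k)$ is at most $-I$. Thus the system belongs to $\mcl C_n$.

Now let $\xi=\sqrt{1-3^{1-n}}$. The matrix $A(\xi)+I$ is entrywise at least $3L+3^{1-n}Z$, which is nonnegative and has spectral radius $1$. By the Perron-Frobenius theorem, $A(\xi)$ is not Hurwitz. Since $0<1-\xi\le3^{1-n}$, it follows that $(2\nu_*)^{\nu_*}>3^{n-1}$. Theorem~\ref{thm:lower} gives the bound.

\emph{Upper bound.} Consider any system in $\mcl C_n$. Put $\beta=2b+2$ and $K=\lceil\sqrt\beta\,\rceil$. For $k\le K$, let
\[
P_k=\beta\int_0^\infty e^{tA(k)^T}e^{tA(k)}dt .
\]
Write $e^{tA(k)}$ as a Cauchy integral over the boundary of
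\[
\{\lambda:\ \operatorname{Re}\lambda\le-\tfrac12,\ |\lambda|\le\norm{A(k)}+1\}.
\]
This contour is at least $\frac12$ from every eigenvalue. The inequality $\norm{X^{-1}}\le\norm X^{n-1}/|\det X|$ then gives $\norm{e^{tA(k)}}\le C_b^ne^{-t/2}$, and so $\norm{P_k}\le C_b^n$.

For smooth scalar functions $p_k$ which vanish at $0$ and $\pi$, define
\[
V(x)=\norm x^2+\sum_{k\le K}c_k^TP_kc_k,\qquad c_k=\int_0^\pi p_kx\,ds .
\]
With $B=A_0+A_0^T+2I$, we have
\begin{align}
-\dot V&-2\norm x^2=\ip{x_s}{(A_2+A_2^T)x_s}-\ip x{Bx}\notag\\
&-2\sum_{k\le K}c_k^TP_k\int_0^\pi(p_kA_0+p_k''A_2)x\,ds .\label{eq:Vdot}
\end{align}
Now $-A(k)-A(k)^T\ge(2k^2-2b)I$ for all $k$, and $A(k)^TP_k+P_kA(k)=-\beta I$ for $k\le K$. Hence, if $p_k=e_k$, then~\eqref{eq:Vdot} is at least $\norm{x_s}^2$.

Take instead the polynomials $p_k=k^2\mcl T\Pi_Ne_k$, of degree at most $N+1$. By~\eqref{eq:taylor}, both $\norm{p_k-e_k}$ and $\norm{p_k''-e_k''}$ are at most $\sqrt2K^2(5K/N)^N$. Choose $N=\lceil C_bn/\log n\rceil$ with a sufficiently large constant. Then~\eqref{eq:Vdot} changes by at most $\frac12\norm x^2\le\frac12\norm{x_s}^2$. We may also assume that $N\ge6$ and $\kappa:=81\beta/N^2\le\frac14$. Note that $V(x)-\norm x^2\in\Sigma_{N+1}$.

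Let $\mcl X$ be the form in $y\in L_2^n$ obtained from the right side of~\eqref{eq:Vdot} by replacing $x_s$ with $y$ and $x$ with $\mcl D^*y$. By density, $\ip y{\mcl Xy}\ge\frac12\norm y^2$ for all $y$ of mean zero. The mean of $y$ enters only the first term, so $\mcl X\ge\frac12I$.

Let $\mcl U=\kappa\mcl E_N-B\mcl E_N\mcl T'\mcl E_N$. With $v=\mcl J\mcl E_Ny$,
\[
\ip y{\mcl Uy}=\big(\kappa\norm{\mcl E_Ny}^2-\beta\norm v^2\big)+\ip v{(\beta I-B)v}.
\]
Since $\norm B\le\beta$, Lemma~\ref{lem:tail} gives $\mcl U\in\Sigma_{3N}$ and $\mcl U\le2\kappa I\le\mcl X$. The difference $\mcl X-\mcl U$ is a constant matrix plus a self-adjoint operator with range in the polynomials of degree less than $N+3$. By Lemma~\ref{lem:finite}, it lies in $\Sigma_{3N}$, and hence so does $\mcl X$. Substituting $y=-\mcl Dx_{ss}$ shows that the test is feasible with $\epsilon=1$ at degree $3N+2$.
\end{proof}

\section{Examples and Analysis}

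\noindent\textbf{Example 1:} We begin with $x_t=\lambda x+x_{ss}$, which is the first example of~\cite{peet2018} rescaled to $[0,\pi]$. For $0<\lambda<1$, the number $\nu_*$ is the least $\nu$ with $(2\nu)^{-\nu}<1-\sqrt\lambda$. By~\eqref{eq:main}, as $\gamma=1-\lambda$ tends to zero, $d_{\min}$ is of order
\[
\frac{\log(1/\gamma)}{\log\log(1/\gamma)} .
\]
This slow growth is consistent with the accuracy reported in~\cite{peet2018}. It occurs because the only instability is next to the lowest mode.

\noindent\textbf{Example 2:} Next, consider~\eqref{eq:turing}, an activator-inhibitor system of the type introduced by Turing~\cite{turing}. Here
\[
\operatorname{tr}A(\xi)=-R-5\xi^2,\qquad\det A(\xi)=4(\xi^2-R)^2 .
\]
Thus $A(\xi)$ is Hurwitz for all $\xi>0$ except $\xi=\sqrt R$. If the positive integer $R$ is not a square, the PDE is stable, and Theorem~\ref{thm:lower} gives $d_{\min}>\frac12\sqrt R-2$. The distance from $\sqrt R$ to $\N$ is at least $1/(2\sqrt R+1)$, while the bands of $S_\nu$ have radius at most $2^{-\nu}$. Hence $\nu_*\le\lceil\sqrt R\,\rceil+2$, and Theorem~\ref{thm:upper} gives $d_{\min}\le C\sqrt R$. By Lemma~\ref{lem:lyap}, a Lyapunov operator of degree at most $18$ exists for every such $R$.

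The growth of the degree is not caused by eigenvalues approaching the imaginary axis. Let $R=K(K+1)$ with $K\in\N$, so that $|k-\sqrt R|\ge\frac25$ for all $k\in\N$. A non-real eigenvalue of $A(k)$ has real part at most $-\frac52$. A real eigenvalue is negative, with modulus at least
\[
\frac{\det A(k)}{|\operatorname{tr}A(k)|}\ge\frac45(k-\sqrt R)^2>\frac18 .
\]
If we add $I/16$ to $A_0$, the PDE remains stable and $A(\sqrt R)$ has a positive eigenvalue. The lower bound therefore holds on an open set of stable systems.

\noindent\textbf{Example 3:} Finally, we show that the obstruction persists when the energy itself is a Lyapunov function. For $K\in\N$, consider
\[
x_t=\big(\tfrac18-K^2\big)x+2K\bmat{0&-1\\1&0}x_s+x_{ss},
\]
with $x_1(0)=\partial_sx_2(0)=0$ and $\partial_sx_1(\pi)=x_2(\pi)=0$. This system is in the class of~\cite{peet2018}, and the test is~\eqref{eq:test} with the corresponding $\mcl A$ and $D_A$.

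The functions $(\sin\xi s,\pm\cos\xi s)^T$, for $\xi=\frac12,\frac32,\dots$, form an orthogonal basis of eigenfunctions. The eigenvalues are $\frac18-(\xi\mp K)^2\le-\frac18$. Hence $\frac{d}{dt}\norm x^2\le-\frac14\norm x^2$ for every $K$.

Suppose the test is feasible at degree $d$. Apply Lemma~\ref{lem:id} with $u=(1,0)^T$ and $v=(0,1)^T$. For $\xi\in\frac12+2\N$, Equation~\eqref{eq:test} becomes
\begin{align*}
&-2\big(\tfrac18-(\xi-K)^2\big)\big(\widehat W_0(\xi,\tfrac\pi2)+\pi\epsilon\big)-2\pi\epsilon\\
&\hspace{4.5cm}=\xi^4\widehat W_1(\xi,\tfrac\pi2).
\end{align*}
Both sides are rational, so this also holds at $\xi=K$. If $K\ge2d+4$, then Lemma~\ref{lem:high} makes the left side negative and the right side nonnegative. Therefore $d>K/2-2$.

\section{Conclusion}

We have shown that, for constant-coefficient parabolic reaction-diffusion systems with Dirichlet conditions, the degree needed by the SOS test of~\cite{peet2018} is governed by stability on the thickened spectrum $S_\nu$. For fixed $n$, the bounds agree up to constants for every stable system. The degree can be exponential in the length of the data for two equations, and its worst case over the class $\mcl C_n$ is of order $n/\log n$.

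Lemma~\ref{lem:lyap} and Example 3 show that the exponential growth comes from the cone $\Sigma_d$, since suitable Lyapunov functions of low degree exist. Our lower bounds are specific to polynomial bases. Open questions include the size required by other bases, the correct dependence on $n$ in~\eqref{eq:main}, and the analogue of $S_\nu$ for spatially varying coefficients.

\end{document}
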